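# A short proof of piecewise smoothness for the Dreves–Kanzow reformulations of jointly convex generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves and Kanzow described all solutions of a jointly convex generalized Nash equilibrium problem by a constrained and by an unconstrained optimization problem. We give short proofs of this description and of their smoothness results. Both objective functions are continuous where a Slater condition holds. For $C^2$ data satisfying, in addition, a constant rank condition, the constrained objective is piecewise continuously differentiable ($PC^1$). So is the unconstrained one, provided that the projection onto the common strategy space is $PC^1$. For the $PC^1$ results, the Slater condition can be replaced by continuity of the regularized best responses and existence of Lagrange multipliers. The proof eliminates the multipliers by an explicit formula and then applies the classical implicit function theorem. Two examples show that the conditions on the multipliers and on the projection cannot be omitted. The original proofs use both, although the printed theorems do not list them.

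**Keywords** Generalized Nash equilibrium problem · Jointly convex · Nikaido–Isoda function · $PC^1$ mapping · Constant rank constraint qualification · Multiplier function

## 1 Introduction

We study a game in which player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and pays $\theta_\nu(x)$. The choices are coupled by a set $X\subseteq\mathbb R^n$. Put
$$
X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in X\},\qquad \Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),
$$
so that $x\in\Omega(x)$ exactly when $x\in X$. A point $x\in X$ is a *solution* of the generalized Nash equilibrium problem (GNEP) if each $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $X_\nu(x^{-\nu})$. The following joint convexity assumption is in force everywhere.

**Assumption 1.1**

(a) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x^\nu$.

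(b) $X=\{x\mid g(x)\le 0\}$ is nonempty, where $g:\mathbb R^n\to\mathbb R^m$ has convex components.

Von Heusinger and Kanzow [7] characterized the solutions by a constrained optimization problem. Dreves and Kanzow [2] added an unconstrained one and established continuity and piecewise smoothness for both. Dreves, Kanzow and Stein [3] extended this theory to player convex games.

The piecewise smoothness proof in [2] follows the method of Ralph and Dempe [11], see also [5, 10]. One forms families of index sets that support multipliers and shows that these families are locally nested. One then solves a primal-dual system for each index set, and proves convergence of the multipliers in order to identify the solution with one of the resulting branches. For the unconstrained problem, [2] runs the argument a second time, using an implicit function theorem for $PC^1$ mappings that rests on degree theory. Continuity comes from Hogan's theory of point-to-set maps [8].

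We keep from [10, 11] the choice of a multiplier supported on linearly independent gradients, and shorten the rest in two ways. First, we write this multiplier as an explicit smooth function of the parameter and the primal variable. The branches are then defined in the primal space, so neither the nested families nor the convergence argument for their multipliers is needed. Second, we treat the projection of $x$ as an independent parameter and substitute it only at the end. No nonsmooth equation has to be solved, and one proposition covers both reformulations and the projection itself.

The multiplier formula is not new. It comes from Fletcher's exact penalty function [6], see [4, Sect. 2 and Lemma 3], and Tapia [14] used such formulas in Newton methods. We do not know of an earlier use of it to prove piecewise smoothness.

A caution about the hypotheses is necessary. Read literally, Theorems 3.10 and 4.4 and Corollary 4.5 of [2] are false. The proofs of the two theorems use Lagrange multipliers, and the proof of Theorem 4.4 also uses the $PC^1$ property of the projection onto $X$. Neither property follows from the rank assumptions printed there. We prove these results with the two properties made explicit, and derive the properties from the usual constraint qualifications. Theorem 2.5 and Corollaries 3.6, 3.11 and 4.1 of [2] are obtained with no additional hypothesis.

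Section 2 treats the two reformulations. Section 3 contains the main argument and applies it to the constrained problem, and Sect. 4 applies it to the unconstrained one. The counterexamples are in Sect. 5, followed by some remarks in Sect. 6.

*Notation:* The norm is Euclidean, and $P_X[x]$ is the projection of $x$ onto $X$. A mapping $G$ on a set $D$ is $PC^1$ near $x^*\in D$ if there are an open neighbourhood $U$ of $x^*$ and finitely many $C^1$ mappings $G_j$ on $U$, the *pieces*, such that on $U\cap D$ the mapping $G$ is continuous and $G(x)\in\{G_j(x)\}_j$. By continuity, pieces with $G_j(x^*)\ne G(x^*)$ can be discarded after shrinking $U$.

## 2 The two optimization reformulations

The Nikaido–Isoda function and its regularization with parameter $\alpha>0$ are
$$
\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad \Psi_\alpha(x,y):=\Psi(x,y)-\frac\alpha2\|x-y\|^2 .
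$$
The function $\Psi_\alpha(x,\cdot)$ is strongly concave, and $\Omega(p)$ is nonempty, closed and convex for $p\in X$. We may therefore define
$$
\bar y_\alpha(x):=\operatorname*{argmax}_{y\in\Omega(P_X[x])}\Psi_\alpha(x,y),\qquad \bar V_\alpha(x):=\Psi_\alpha(x,\bar y_\alpha(x))\qquad(x\in\mathbb R^n).
$$
Their restrictions to $X$ are denoted by $y_\alpha$ and $V_\alpha$. For fixed $0<\alpha<\beta$, let $\bar V_{\alpha\beta}:=\bar V_\alpha-\bar V_\beta$. The two reformulations are
$$
\min_{x\in X}V_\alpha(x)\qquad\text{and}\qquad\min_{x\in\mathbb R^n}\bar V_{\alpha\beta}(x).
$$
The next proof condenses the arguments of [2, 7].

**Theorem 2.1** *Under Assumption 1.1 the following hold:*

(a) *$V_\alpha\ge0$ on $X$. A point $x\in X$ is a solution if and only if $V_\alpha(x)=0$, and if and only if $y_\alpha(x)=x$.*

(b) *$\bar V_{\alpha\beta}\ge0$ on $\mathbb R^n$, and its zeros are exactly the solutions.*

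*Proof* (a) Since $x\in\Omega(x)$ and $\Psi_\alpha(x,x)=0$, we have $V_\alpha(x)\ge0$, with equality exactly when the unique maximizer is $x$. Varying one block at a time shows that $x$ is a solution if and only if $\Psi(x,\cdot)\le0$ on $\Omega(x)$. This inequality implies $V_\alpha(x)=0$. Conversely, if $V_\alpha(x)=0$ and $y\in\Omega(x)$, concavity gives
$$
t\,\Psi(x,y)\le\Psi(x,x+t(y-x))\le\frac\alpha2t^2\|y-x\|^2\qquad(0<t\le1).
$$
Dividing by $t$ and letting $t\downarrow0$ yields $\Psi(x,y)\le0$.

(b) By (a), $\bar V_{\alpha\beta}$ vanishes at every solution. For arbitrary $x$,
$$
\bar V_{\alpha\beta}(x)\ge\Psi_\alpha(x,\bar y_\beta(x))-\Psi_\beta(x,\bar y_\beta(x))=\frac{\beta-\alpha}2\|x-\bar y_\beta(x)\|^2\ge0 .
$$
If $\bar V_{\alpha\beta}(x)=0$, then $x=\bar y_\beta(x)\in\Omega(p)$ with $p:=P_X[x]$. Thus $(x^\nu,p^{-\nu})\in X$, and the variational inequality of the projection gives
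$$
\|x^\nu-p^\nu\|^2=(x-p)^T\big((x^\nu,p^{-\nu})-p\big)\le0
$$
for every $\nu$. Hence $x=p\in X$, and $x$ is a solution by (a) applied to $\beta$. □

## 3 Smoothness of the constrained reformulation

We first work with a general parametric program
$$
\min_{y\in\mathbb R^n} f(u,y)\quad\text{s.t.}\quad c(u,y)\le0. \tag{1}
$$
Here $f$ and $c=(c_1,\dots,c_r)$ are continuous on $\mathbb R^d\times\mathbb R^n$, $f(u,\cdot)$ is strongly convex, and each $c_i(u,\cdot)$ is convex. The parameter $u$ ranges over an arbitrary set $D\subseteq\mathbb R^d$ on which (1) is feasible, and $y(u)$ is the unique solution. We fix $u^*\in D$ and write $y^*:=y(u^*)$ and $z^*:=(u^*,y^*)$.

The *Slater condition* holds at $u^*$ if $c(u^*,y)<0$ for some $y$. It then holds at all nearby parameters.

**Lemma 3.1** *If the Slater condition holds at $u^*$, then $y(\cdot)$ is continuous at $u^*$.*

*Proof* Let $\Sigma$ be the sphere of radius $\varepsilon>0$ around $y^*$. Its feasible points for $u^*$ form a compact set, on which $f(u^*,\cdot)>f(z^*)+\delta$ for some $\delta>0$. Moving slightly from $y^*$ towards a Slater point, we find $\hat y$ inside $\Sigma$ with $c(u^*,\hat y)<0$ and $f(u^*,\hat y)<f(z^*)+\delta$. The continuous function
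$$
\varphi(u,y):=\max\{f(u,y)-f(u,\hat y),\,c_1(u,y),\dots,c_r(u,y)\}
$$
is then positive on $\{u^*\}\times\Sigma$. For $u\in D$ near $u^*$, we still have $\varphi(u,\cdot)>0$ on $\Sigma$ and $c(u,\hat y)<0$. The convex function $\varphi(u,\cdot)$ is nonpositive at $\hat y$ and at $y(u)$, so the segment between these points misses $\Sigma$. Hence $\|y(u)-y^*\|<\varepsilon$. □

Now let $f$ and $c$ be of class $C^2$. Write $I^*:=\{i\mid c_i(z^*)=0\}$. For $z=(u,y)$ and an index set $I$, let $A_I(z)$ be the matrix with columns $\nabla_yc_i(z)$, $i\in I$.

**Definition 3.2** We consider three conditions at $u^*$.

- **(K)** For all $u\in D$ near $u^*$, the point $y(u)$ satisfies the KKT conditions of (1) with some multiplier.
- **(R)** For each $I\subseteq I^*$, the rank of $A_I(u,y(u))$ is constant for $u\in D$ near $u^*$.
- **(CRCQ)** For each $I\subseteq I^*$, the rank of $A_I(u,y)$ is constant for $(u,y)\in D\times\mathbb R^n$ near $z^*$.

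Condition (R) is the rank assumption printed in [2], whereas (CRCQ) is the usual constant rank constraint qualification of Janin [9]. The following proposition is the heart of the paper.

**Proposition 3.3** *Let $f$ and $c$ be $C^2$, let $y(\cdot)$ be continuous at $u^*$, and let (K) and (R) hold. Then there are finitely many $C^1$ mappings $G_j$, defined near $u^*$ in $\mathbb R^d$, such that $y(u)\in\{G_j(u)\}_j$ for all $u\in D$ near $u^*$.*

*Proof* Call $I$ *admissible* if $A_I(z^*)$ has linearly independent columns, the empty set included. For such $I$, define $C^1$ functions of $z$ near $z^*$ by
$$
\lambda_I:=(A_I^TA_I)^{-1}\big(c_I-A_I^T\nabla_yf\big),\qquad F_I:=\nabla_yf+A_I\lambda_I ,
$$
with $F_\emptyset:=\nabla_yf$. By construction,
$$
A_I^TF_I=c_I. \tag{2}
$$
Let $S_I:=\{z\mid F_I(z)=0,\ \lambda_I(z)\ge0\}$. Since $(u,y(u))\to z^*$ as $u\to u^*$ in $D$, the following two steps prove the assertion.

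*Step 1: For $u\in D$ near $u^*$, the point $z=(u,y(u))$ lies in some $S_I$.*

Take a multiplier $\mu\ge0$ at $z$ with minimal support $I$. The columns of $A_I(z)$ are independent, since otherwise we could move $\mu_I$ along a kernel vector until a first component vanishes. We have $c_I(z)=0$, hence $I\subseteq I^*$ by continuity, and so $I$ is admissible by (R). The equations $\nabla_yf(z)+A_I(z)\mu_I=0$ and $c_I(z)=0$ now give $\lambda_I(z)=\mu_I\ge0$ and $F_I(z)=0$.

*Step 2: Near $z^*$, each $S_I$ is contained in the graph of a $C^1$ function of $u$.*

If $z^*\notin S_I$, then $S_I$ misses a neighbourhood of $z^*$, because $F_I$ and $\lambda_I$ are continuous. So let $z^*\in S_I$. The Jacobian of $F_I$ with respect to $y$ at $z^*$ is
$$
M=H+A_I\,D_y\lambda_I,\qquad H:=\nabla^2_{yy}f+\sum_{i\in I}(\lambda_I)_i\nabla^2_{yy}c_i ,
$$
and $H$ is positive definite since $\lambda_I(z^*)\ge0$. Differentiating (2) and using $F_I(z^*)=0$ gives $A_I^TM=A_I^T$. Thus $Mv=0$ implies $A_I^Tv=0$, hence $0=v^TMv=v^THv$, hence $v=0$. By the classical implicit function theorem, the zeros of $F_I$ near $z^*$ form the graph of a $C^1$ function of $u$. □

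The next lemma is known and serves only to verify the hypotheses. Part (b) is Janin's theorem [9] in our setting. We include its familiar penalty proof, cf. [1].

**Lemma 3.4** *Let $f$ and $c$ be $C^2$.*

(a) *The Slater condition at $u^*$ implies (K).*

(b) *If $y(\cdot)$ is continuous at $u^*$, then (CRCQ) implies (K) and (R).*

*Proof* (a) A solution of a differentiable convex program with a Slater point is a KKT point [12, Sect. 28].

(b) Condition (R) is immediate. Fix $u\in D$ so close to $u^*$ that the constraints active at $y(u)$ belong to $I^*$ and that $(u,y(u))$ is interior to the neighbourhood in (CRCQ). We omit $u$ from $f$, $c$ and $A_I$.

Let $y^k$ minimize $f+k\sum_i\max\{0,c_i\}^2$. The minimal value is at most $f(y(u))$, so the sequence is bounded and its cluster points are feasible and optimal. Thus $y^k\to y(u)$. By stationarity, $-\nabla f(y^k)$ is a nonnegative combination of gradients of constraints violated at $y^k$. For large $k$, these constraints are active at $y(u)$. Choosing minimal supports and passing to a subsequence, we get $-\nabla f(y^k)=A_I(y^k)\mu^k$ with $\mu^k\ge0$, a fixed $I$, and independent columns. By (CRCQ), the columns of $A_I(y(u))$ are independent too. Hence $\mu^k$ converges, and its limit is a multiplier. □

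We return to the game. With
$$
h(p,y):=\big(g(y^1,p^{-1}),\dots,g(y^N,p^{-N})\big),
$$
we have $\Omega(p)=\{y\mid h(p,y)\le0\}$. The Slater condition for $\Omega(p)$ means that $h(p,y)<0$ for some $y$. The mapping $y_\alpha$ is the solution mapping of (1) for
$$
u=x,\qquad D=X,\qquad f=-\Psi_\alpha(x,y),\qquad c=h(x,y). \tag{3}
$$
For these data, (R) is Assumption 3.9 of [2].

**Assumption 3.5** The functions $\theta_1,\dots,\theta_N$ and $g$ are of class $C^2$.

**Theorem 3.6** *Let Assumption 1.1 hold and let $x^*\in X$.*

(a) *If $\Omega(x^*)$ satisfies the Slater condition, then $y_\alpha$ and $V_\alpha$ are continuous on $X$ near $x^*$.*

(b) *Let Assumption 3.5 hold, let $y_\alpha$ be continuous on $X$ near $x^*$, and let (3) satisfy (K) and (R) at $x^*$. Then $y_\alpha$ and $V_\alpha$ are $PC^1$ on $X$ near $x^*$.*

*Proof* Apply Lemma 3.1 and Proposition 3.3 to (3). The pieces of $V_\alpha$ are $\Psi_\alpha(x,G_j(x))$. □

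Together with Lemma 3.4, this gives the following.

**Corollary 3.7** *Under Assumptions 1.1 and 3.5, $y_\alpha$ and $V_\alpha$ are $PC^1$ on $X$ near $x^*\in X$ in each of these cases:*

(a) *$\Omega(x^*)$ satisfies the Slater condition, and (3) satisfies (R) at $x^*$.*

(b) *$y_\alpha$ is continuous on $X$ near $x^*$, and (3) satisfies (CRCQ) at $x^*$.*

## 4 Smoothness of the unconstrained reformulation

The constraints $h(P_X[x],y)\le0$ defining $\bar y_\alpha(x)$ are not smooth in $x$. However, Sect. 3 places no restriction on the set $D$, so we can move the projection into it:
$$
u=(x,p),\qquad D=\{(x,P_X[x])\mid x\in\mathbb R^n\},\qquad f=-\Psi_\alpha(x,y),\qquad c=h(p,y). \tag{4}
$$
Under Assumption 3.5, these functions are $C^2$. The map $x\mapsto(x,P_X[x])$ is a homeomorphism onto $D$, and $\bar y_\alpha(x)=y(x,P_X[x])$. We fix $x^*\in\mathbb R^n$ and put $p^*:=P_X[x^*]$ and $u^*:=(x^*,p^*)$. For the data (4), condition (R) is Assumption 4.2 of [2].

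**Theorem 4.1** *Let Assumption 1.1 hold.*

(a) *If $\Omega(p^*)$ satisfies the Slater condition, then $\bar y_\alpha$, $\bar V_\alpha$ and $\bar V_{\alpha\beta}$ are continuous near $x^*$.*

(b) *Let Assumption 3.5 hold, let $\bar y_\alpha$ be continuous near $x^*$, and let (4) satisfy (K) and (R) at $u^*$. Then there are finitely many $C^1$ mappings $G_j$ near $u^*$ with*
$$
\bar y_\alpha(x)\in\{G_j(x,P_X[x])\}_j\qquad\text{for all }x\text{ near }x^*. \tag{5}
$$

(c) *If, in addition to the hypotheses of (b), $P_X$ is $PC^1$ near $x^*$, then so are $\bar y_\alpha$ and $\bar V_\alpha$. If these hypotheses also hold for $\beta$, then $\bar V_{\alpha\beta}$ is $PC^1$ near $x^*$.*

*Proof* Parts (a) and (b) are Lemma 3.1 and Proposition 3.3 for (4). For (c), let $Q_l$ be pieces of $P_X$ with $Q_l(x^*)=p^*$. The mappings $x\mapsto G_j(x,Q_l(x))$ are $C^1$ near $x^*$, and by (5) they are pieces of $\bar y_\alpha$. Inserting them into $\Psi_\alpha(x,\cdot)$ gives pieces of $\bar V_\alpha$. Differences of pieces of $\bar V_\alpha$ and $\bar V_\beta$ are pieces of $\bar V_{\alpha\beta}$. □

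For the projection, [2] appeals to a theorem of Pang and Ralph [10]. The case needed here is one more instance of Proposition 3.3. We say that *$g$ satisfies the CRCQ at $p^*$* if every subfamily of $\{\nabla g_i(y)\mid g_i(p^*)=0\}$ has constant rank for $y$ near $p^*$.

**Lemma 4.2** *If $g$ is $C^2$ and satisfies the CRCQ at $p^*$, then $P_X$ is $PC^1$ near $x^*$.*

*Proof* The continuous mapping $P_X$ solves (1) for $u=x$, $D=\mathbb R^n$, $f=\frac12\|y-x\|^2$ and $c=g(y)$. Apply Lemma 3.4(b) and Proposition 3.3. □

Combining Theorem 4.1 with Lemmas 3.4 and 4.2, we obtain the counterpart of Corollary 3.7.

**Corollary 4.3** *Let Assumptions 1.1 and 3.5 hold, and let $g$ satisfy the CRCQ at $p^*$. Then $\bar y_\alpha$ and $\bar V_\alpha$ are $PC^1$ near $x^*$ in each of these cases:*

(a) *$\Omega(p^*)$ satisfies the Slater condition, and (4) satisfies (R) at $u^*$.*

(b) *$\bar y_\alpha$ is continuous near $x^*$, and (4) satisfies (CRCQ) at $u^*$.*

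*If (a) or (b) also holds for $\beta$, then $\bar V_{\alpha\beta}$ is $PC^1$ near $x^*$.*

## 5 Counterexamples

The proofs are now complete. This section shows that neither (K) nor the hypothesis on $P_X$ can be deleted. Both examples have two players with one variable each and satisfy Assumptions 1.1 and 3.5.

**Example 5.1** (Condition (K) is needed) Let
$$
\theta_1(x)=-x_1,\qquad\theta_2(x)=0,\qquad g(x)=\max\{0,x_1^2-x_2\}^3,\qquad x^*=0 .
$$
Then $X=\{x\mid x_2\ge x_1^2\}$. For $x$ near $0$ and $p=P_X[x]$,
$$
\bar y_\alpha(x)=\big(\sqrt{p_2},\ \max\{x_2,p_1^2\}\big),
$$
which is continuous. Since $\nabla g$ vanishes on $X$, all ranks in (R) are zero, for both (3) and (4). The projection is $PC^1$ by Lemma 4.2, applied to the description $x_1^2-x_2\le0$ of $X$. However, for small $t\ge0$,
$$
y_\alpha(0,t)=(\sqrt t,t),\qquad V_\alpha(0,t)=\sqrt t-\alpha t/2 .
$$
A mapping $G$ that is $PC^1$ near $0$ satisfies $G(x)-G(0)=O(\|x\|)$. Hence none of $y_\alpha,V_\alpha,\bar y_\alpha,\bar V_\alpha$ is $PC^1$ near $0$. This contradicts the literal statements of [2, Theorems 3.10 and 4.4].

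**Example 5.2** (The hypothesis on $P_X$ is needed) Choose $\psi\in C^2(\mathbb R)$ with $\psi(0)=\psi'(0)=0$, $|\psi''|\le2$, and simple zeros $s_k\downarrow0$. A small multiple of $s^5\sin(1/s)$, cut off smoothly outside a neighbourhood of $0$, will do. Note that $|\psi(s)|\le s^2$.

Write $[s,t]$ for the point with $x_1-x_2=s$ and $x_1+x_2=t$. This change of coordinates is a similarity, so it respects projections. Let
$$
g_{1,2}=s^2\pm\psi(s)-t,\qquad g_3=8x_1+4x_2-1,\qquad\theta_\nu(x)=-\beta x_\nu,
$$
and take $x^*=(-\frac12,-\frac12)=[0,-1]$. Since $0\in X\subseteq\{t\ge0\}$, we have $p^*=0$.

For $p$ near $0$, the right endpoints of the two players' intervals are the components of
$$
w(p):=\Big(\frac{1-4p_2}8,\ \frac{1-8p_1}4\Big),
$$
and only $g_3$ is active there. Decreasing both components slightly gives a Slater point. For $\gamma\in\{\alpha,\beta\}$ and $x$ near $x^*$, the unconstrained maximizer of $\Psi_\gamma(x,\cdot)$ has components $x_\nu+\beta/\gamma>w_\nu(P_X[x])$. Hence $\bar y_\gamma(x)=w(P_X[x])$. The active constraints are affine, so even (CRCQ) holds for (4).

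The first component of $\bar y_\alpha$, the function $\bar V_\alpha$ and the function $\bar V_{\alpha\beta}$ thus have the form $\Phi(x,P_X[x])$ near $x^*$, where $\Phi(x,p)$ is, respectively,
$$
w_1(p),\qquad\beta\sum_{\nu}(w_\nu(p)-x_\nu)-\frac\alpha2\|w(p)-x\|^2,\qquad\frac{\beta-\alpha}2\|w(p)-x\|^2 .
$$
For $e:=(1,-1)=[2,0]$, the corresponding values of $\nabla_p\Phi(x^*,0)^Te$ are
$$
\tfrac12,\qquad-\tfrac32\beta+\tfrac{19}{16}\alpha,\qquad-\tfrac{19}{16}(\beta-\alpha),
$$
and none is zero. We show that this rules out the $PC^1$ property.

For large $k$, the point $q^k:=[s_k,s_k^2]$ is a corner of $X$ with independent outer normals $[2s_k\pm\psi'(s_k),-1]$. Therefore $P_X\equiv q^k$ in a neighbourhood of
$$
x^k:=q^k+[2s_k,-1]=[3s_k,\,s_k^2-1],
$$
and $x^k\to x^*$.

Suppose that $\Phi(x,P_X[x])$ is $PC^1$ near $x^*$. If finitely many closed sets cover a ball, one of them has an interior point in it. Hence some piece $G$ agrees with $\Phi(\cdot,q^k)$ on open sets arbitrarily close to $x^k$, so that
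$$
G(x^k)=\Phi(x^k,q^k),\qquad\nabla G(x^k)=\nabla_x\Phi(x^k,q^k).
$$
The same piece serves for infinitely many $k$. Along these $k$, passing to the limit gives $G(x^*)=\Phi(x^*,0)$ and $\nabla G(x^*)=\nabla_x\Phi(x^*,0)$. Expanding both sides of $G(x^k)=\Phi(x^k,q^k)$ to first order now yields $\nabla_p\Phi(x^*,0)^Tq^k=o(s_k)$. This is impossible, because $q^k/s_k\to e/2$.

So $\bar y_\alpha$, $\bar V_\alpha$ and $\bar V_{\alpha\beta}$ are not $PC^1$ near $x^*$, although all printed hypotheses of [2, Theorem 4.4 and Corollary 4.5] hold.

## 6 Final remarks

The $PC^1$ results for both reformulations, and the required one for the projection, all follow from Proposition 3.3. Its proof uses only a multiplier of minimal support, the identity (2), and the classical implicit function theorem. The same proof gives pieces of class $C^k$ when the data are of class $C^{k+1}$.

Something also remains true without any hypothesis on the projection. A continuous selection of finitely many locally Lipschitz mappings is locally Lipschitz [13, Sect. 4.1], and $P_X$ is nonexpansive. By (5), the printed hypotheses of [2, Corollary 4.5] therefore still make $\bar y_\alpha$ and $\bar V_\alpha$ Lipschitz continuous near $x^*$.
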